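\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\expct}{\mathbf{E}}

\title{Coactive Learning Regret via a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shivaswamy and Joachims showed that the Preference Perceptron, which learns
only from a user's improvements to its predictions, has average regret
$\mathcal{O}(1/\sqrt{T})$ plus a term for poor feedback. We prove their
theorem, with the same hypotheses and constants, by multiplying out one square
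and bounding each term directly from a hypothesis. The proof needs no lemma, no
recurrence and no Cauchy--Schwarz step. Bounds for batch updates, expected
feedback and convex losses follow in a few lines each. The simplification is
modest: it removes steps from proofs that were already short, and the
underlying algebra is classical.
\end{abstract}

\section{Introduction}

A person who cannot name the best answer to a query can often improve the
answer on the screen, for instance by clicking a lower search result or by
repairing one phrase of a translation. \citet{SJ12} called learning from such
corrections \emph{Coactive Learning}. Their main result, Theorem~1 of that
paper, bounds the regret of an algorithm named the Preference Perceptron. We
know of two routes to this bound.
\begin{description}
\item[Norm growth:] Follow the norm of the weight vector through the rounds.
Separately, follow its inner product with the user's vector. Then compare the
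two by Cauchy--Schwarz. This is the original proof.
\item[Gradient descent:] Bound the regret by that of gradient descent on
auxiliary linear losses. Prove a one-step inequality for a distance potential,
telescope it, and tune the step size, which does not affect the predictions.
\end{description}

This paper does three things. First, it proves the theorem from a single
observation: once the user's vector is suitably scaled, the bound follows from
the nonnegativity of its squared distance to the sum of all updates. Second, it
shows that every inequality in this proof can be an equality, even with two
features and an optimal user. Third, it derives the usual extensions.

The proof has fewer steps than either route above, but it does not rest on a
new idea. Its one identity is also what the gradient descent proof reaches
after telescoping. If ``simpler'' is required to mean a different and easier
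mechanism, then this paper falls short, since we did not find one.

\section{Related Work}

The theorem first appeared in \citet{SJ11}, and a journal treatment of the
model is \citet{SJ15}. The norm growth proof adapts the perceptron analysis of
\citet{Novikoff62}, and the same recurrence drives the approachability theorem
of \citet{Blackwell56}. The most compact version we know is that of
\citet{MR13} for classification. It consists of a telescoping lemma on the norm
of the summed updates, followed by Cauchy--Schwarz.

Closest to our proof are the arguments that follow the distance to a target
vector. They go back to the relaxation method \citep{Agmon54,MS54}. Scaling the
target is a textbook device for perceptron convergence \citep{DH73}, and we
borrow it. \citet{Zink03} used the distance potential for online gradient
descent, which \citet{BPS17} applied to learning a linear objective from
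observed decisions. In that setting \citet{Sakaue26} makes explicit use of
scale invariance. Recent bounds with a better dependence on $T$
\citep{Sakaue26,Cai26} concern other algorithms and, in the worst case, grow
with the dimension. They do not give the theorem considered here.

\section{Coactive Learning Model}

We keep the model and notation of \citet{SJ12}. In round $t=1,\dots,T$ the
learner sees a context $\bx_t\in\mathcal{X}$ and proposes
$\by_t\in\mathcal{Y}$, and the user replies with $\bby_t\in\mathcal{Y}$.
Contexts and replies may depend arbitrarily on the past. The user's utility is
\begin{equation}\label{eq:util}
U(\bx,\by)=\bw_*^\top\phi(\bx,\by),\qquad \|\phi(\bx,\by)\|\le R,
\end{equation}
where $\bw_*\in\mathbf{R}^N$ is hidden from the learner and the norm is
Euclidean. As in the original, maxima over $\mathcal{Y}$ are assumed to be
attained. The regret in round $t$ and the average regret are
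\[
r_t=\max_{\by\in\mathcal{Y}}U(\bx_t,\by)-U(\bx_t,\by_t),
\qquad REG_T=\frac1T\sum_{t=1}^T r_t .
\]

\subsection{Measuring Feedback Quality}

For $\alpha\in(0,1]$, the replies are \emph{$\alpha$-informative} with slacks
$\xi_t$ if, in every round,
\begin{equation}\label{eq:feedback}
U(\bx_t,\bby_t)-U(\bx_t,\by_t)\ \ge\ \alpha r_t-\xi_t .
\end{equation}
The original definition takes $\xi_t\ge0$. We allow slacks of either sign,
which costs nothing and is useful in Section~\ref{sec:expected}.

\section{Analysis of the Preference Perceptron}

Algorithm~\ref{alg} restates the Preference Perceptron. Ties may be broken in
any way.

\begin{algorithm}[h]
\caption{Preference Perceptron \citep{SJ12}.}\label{alg}
\begin{algorithmic}
\STATE $\bw_1\leftarrow\mathbf{0}$
\FOR{$t=1,\dots,T$}
\STATE Given $\bx_t$, propose a maximizer $\by_t$ of
       $\bw_t^\top\phi(\bx_t,\cdot)$ and receive $\bby_t$
\STATE $\bw_{t+1}\leftarrow\bw_t+\bd_t$, where
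       $\bd_t=\phi(\bx_t,\bby_t)-\phi(\bx_t,\by_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Shivaswamy and Joachims]\label{thm:main}
For every run of Algorithm~\ref{alg}, every $\bw_*$, every $\alpha\in(0,1]$ and
all slacks satisfying \eqref{eq:feedback},
\begin{equation}\label{eq:bound}
REG_T\ \le\ \frac{1}{\alpha T}\sum_{t=1}^T\xi_t
+\frac{2R\|\bw_*\|}{\alpha\sqrt{T}} .
\end{equation}
\end{theorem}

\begin{proof}
If $R\|\bw_*\|=0$, then $U=0$ and \eqref{eq:feedback} gives $\xi_t\ge0$, so the
claim holds. Otherwise we may assume $\|\bw_*\|=2R\sqrt{T}$, because for a
fixed run both \eqref{eq:feedback} and \eqref{eq:bound} are unaffected when
$\bw_*$ and the slacks are multiplied by the same positive number. Since
$\bw_t=\sum_{s<t}\bd_s$, multiplying out the square gives
\begin{equation}\label{eq:square}
0\ \le\ \Big\|\bw_*-\sum_{t=1}^T\bd_t\Big\|^2
=\underbrace{\|\bw_*\|^2}_{=\,4R^2T}
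+\sum_{t=1}^T\Big(
\underbrace{\|\bd_t\|^2}_{\le\,4R^2}
+2\underbrace{\bw_t^\top\bd_t}_{\le\,0}
-2\underbrace{\bw_*^\top\bd_t}_{\ge\,\alpha r_t-\xi_t}\Big).
\end{equation}
The three estimates in the sum come from \eqref{eq:util}, the choice of
$\by_t$, and \eqref{eq:feedback}, in that order. Hence
$\sum_t(\alpha r_t-\xi_t)\le4R^2T=2R\|\bw_*\|\sqrt{T}$. Divide by $\alpha T$.
\end{proof}

Each hypothesis controls one kind of term in \eqref{eq:square}. The feature
bound controls the product of an update with itself, the learner's choice
controls its product with the sum of the earlier updates, and the feedback
condition controls its product with $\bw_*$. This one expansion replaces the
two recurrences and the Cauchy--Schwarz step of the original proof. The price
is the normalization, which does the job of the step size in gradient descent.

The proof never bounds $\|\bw_{T+1}\|$, but the classical bound can be read off
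afterwards. Apply Theorem~\ref{thm:main} to a finished run with
$\bw_*=\bw_{T+1}$, $\alpha=1$ and $\xi_t=r_t-\bw_*^\top\bd_t\ge0$. It gives
$\|\bw_{T+1}\|^2\le2R\sqrt{T}\,\|\bw_{T+1}\|$. So every proof of the theorem
must be strong enough to yield Novikoff's estimate
$\|\bw_{T+1}\|\le2R\sqrt{T}$.

The rest of this section treats sharpness and extensions. None of it is needed
for Theorem~\ref{thm:main}.

\subsection{Lower Bound}

\citet[Lemma~2]{SJ12} match \eqref{eq:bound} with an instance in dimension $T$.
For Algorithm~\ref{alg} itself, \eqref{eq:square} shows what equality requires:
updates of full length, each orthogonal to the current weights, whose sum
points along $\bw_*$. This can be arranged in the plane.

\begin{lemma}
For every $T$ there is a run of Algorithm~\ref{alg} with $N=2$, $R=1/2$,
$\|\bw_*\|=1$, $\alpha=1$ and all $\xi_t=0$ in which \eqref{eq:bound} is an
equality.
\end{lemma}

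\begin{proof}
Let $\beta_t=\arcsin(1/\sqrt{t})$. Set $\theta_{T+1}=0$ and
$\theta_t=\beta_t-\theta_{t+1}$ for $t=T,\dots,1$. As $\beta_t$ decreases,
backward induction gives $0\le\theta_t\le\beta_t\le\pi/2$. Define
\[
\bv_t=\sqrt{t-1}\,\big(\cos\theta_t,\ (-1)^t\sin\theta_t\big),
\qquad \bx_t=\bv_{t+1}-\bv_t .
\]
Then $\bv_t^\top\bv_{t+1}=\sqrt{t(t-1)}\cos\beta_t=t-1=\|\bv_t\|^2$, so $\bx_t$
is a unit vector orthogonal to $\bv_t$. Its first coordinate is
\[
\sqrt{t}\cos(\beta_t-\theta_t)-\sqrt{t-1}\cos\theta_t=\sin\theta_t\ge0 .
\]
Let $\mathcal{X}$ be the unit circle, $\mathcal{Y}=\{-1,+1\}$,
$\phi(\bx,y)=y\bx/2$ and $\bw_*=(1,0)$. The object $+1$ is optimal in every
round, and the user always returns it. Let ties go to $-1$. If $\bw_t=\bv_t$,
as holds for $t=1$, then round $t$ is a tie, so $\bd_t=\bx_t$ and
$\bw_{t+1}=\bv_{t+1}$. Therefore
$\sum_t r_t=\bw_*^\top\bv_{T+1}=\sqrt{T}$, and both sides of \eqref{eq:bound}
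equal $1/\sqrt{T}$.
\end{proof}

\subsection{Batch Update}

Suppose the rounds are split into consecutive batches of sizes $k_j\le k$, and
the sum $\bD_j$ of the vectors $\bd_t$ in batch $j$ is added to the weights
only when that batch ends. The next bound is stated without proof in
\citet{SJ12}.

\begin{corollary}
Under \eqref{eq:feedback}, the batch variant satisfies
\[
REG_T\le\frac{1}{\alpha T}\sum_{t=1}^T\xi_t
+\frac{2R\|\bw_*\|\sqrt{k}}{\alpha\sqrt{T}} .
\]
\end{corollary}

\begin{proof}
As before, we may assume $\|\bw_*\|=2R\sqrt{kT}$. Batch $j$ uses the weights
$\sum_{i<j}\bD_i$ throughout, so their inner product with $\bD_j$ is at most
zero. Also $\sum_j\|\bD_j\|^2\le4R^2\sum_jk_j^2\le4R^2kT$. Thus
\[
0\le\Big\|\bw_*-\sum_j\bD_j\Big\|^2
\le8R^2kT-2\sum_{t=1}^T(\alpha r_t-\xi_t),
\]
and $4R^2kT=2R\|\bw_*\|\sqrt{kT}$ gives the claim.
\end{proof}

\subsection{Expected $\alpha$-Informative Feedback}\label{sec:expected}

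Now let the replies be random, and write $\expct_t$ for expectation given
everything that precedes the reply $\bby_t$. The following is Corollary~3 of
\citet{SJ12}. With signed slacks it needs neither a second pass through the
main argument nor Jensen's inequality.

\begin{corollary}
If numbers $\bar\xi_t$ satisfy
$\expct_t[U(\bx_t,\bby_t)-U(\bx_t,\by_t)]\ge\alpha r_t-\bar\xi_t$ for all $t$,
then Algorithm~\ref{alg} has
\[
\expct[REG_T]\le\frac{1}{\alpha T}\sum_{t=1}^T\bar\xi_t
+\frac{2R\|\bw_*\|}{\alpha\sqrt{T}} .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} holds on every run with
$\xi_t=\alpha r_t-\bw_*^\top\bd_t$, and $\expct[\xi_t]\le\bar\xi_t$. Take
expectations in \eqref{eq:bound}.
\end{proof}

\subsection{Convex Loss Minimization}

Finally, suppose round $t$ costs $c_t(-r_t)$, where
$c_t:\mathbf{R}\to\mathbf{R}$ is convex with subderivatives in $[-G,0]$.
Algorithm~\ref{alg} handles these losses without modification.

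\begin{corollary}
Under \eqref{eq:feedback}, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=1}^T\big(c_t(-r_t)-c_t(0)\big)
\le\frac{G}{\alpha T}\sum_{t=1}^T\xi_t
+\frac{2GR\|\bw_*\|}{\alpha\sqrt{T}} .
\]
\end{corollary}

\begin{proof}
Each $c_t$ is $G$-Lipschitz and $r_t\ge0$, so the left side is at most
$G\cdot REG_T$.
\end{proof}

This differs from Theorem~4 of \citet{SJ12}, which concerns a variant that
starts at $\mathbf{0}$ and projects onto a convex set $\mathcal{B}\ni\bw_*$ of
diameter $|\mathcal{B}|$. We do not reprove that statement, whose printed
constants need a restriction on scale. For $T=\alpha=G=R=1$ and zero slack, it
bounds the excess loss by $\frac32|\mathcal{B}|+4$. Take $\mathcal{B}=[0,10]$,
$\bw_*=10$, $\phi(\bx,y)=y\in\{-1,+1\}$ and $c_1(\theta)=-\theta$. If the
initial tie goes to $-1$ and the user returns $+1$, the excess loss is $20$,
while that bound is $19$.

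\section{Conclusions}

The regret bound of the Preference Perceptron follows, at full strength, from
one normalization and the expansion of one square. The same square covers batch
updates and identifies a planar worst case, and the bounds for expected
feedback and convex losses are direct consequences. The argument condenses the
classical distance calculation. Whether a different and still easier mechanism
exists is left open.

\end{document}
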